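\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{palatino,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\M}{\mathcal{M}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Proof of the Sample Complexity Gain\\ from Invariances for Kernel Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A symmetry of the target should make regression easier. Tahmasebi and Jegelka expressed this gain, for kernel ridge regression on a compact manifold, through the dimension and volume of the quotient space. We give a short, self-contained proof of their rate and of its minimax optimality. The argument rests on one estimate: the invariant heat kernel at scale $r$ has bounded trace on every tube of radius $r$ around an orbit. This estimate follows from Harnack's inequality in a few lines, and it makes an analysis of the singularities of the quotient unnecessary. The original statement needs corrections, notably a smoothness condition when some orbits have less than maximal dimension. We prove the rate under this condition and show that no estimator can attain it uniformly otherwise.
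\end{abstract}

\section{Introduction}

Sets, graphs and spectral data come with symmetries. If a regression function on a manifold $\M$ is invariant under a group $G$, a learner should only have to explore the quotient $\M/G$. The main theorem of Tahmasebi and Jegelka \cite{TJ} makes this quantitative for Kernel Ridge Regression (KRR). For targets of Sobolev smoothness $s$, it gives an excess risk of order
\[
\big(\sigma^2\vol(\M/G)/n\big)^{s/(s+d/2)},\qquad d=\dim(\M/G).
\]

The obstacle is that $\M/G$ is usually singular. The argument in \cite{TJ} stratifies the quotient, identifies boundary conditions on it, and then invokes a local Weyl law and a risk bound for bounded kernels. The classical way to count invariant eigenfunctions requires uniform estimates on orbits as they degenerate. We ask: \emph{can the gain be proved without studying how orbits degenerate?}

\textbf{Main results.} It can. Every orbit is reached from a fixed principal orbit by a normal geodesic, so each ball in $\M/G$ lies in a Lipschitz image of a comparable ball in $\R^d$. Together with Harnack's inequality, this gives a local trace bound (Lemma~\ref{lem:trace}). We use that bound twice: to count invariant eigenfunctions, and to control the empirical covariance of a possibly unbounded kernel.

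The theorem of \cite{TJ} is false as printed. It must be read for large $n$, its constant $32$ is too small for very smooth targets, and it fails for rough targets when some orbits are too small. We prove it with these corrections and show that each is necessary (Remark~\ref{rem:printed}). Our range of parameters contains every case to which the original argument applies.

Our contributions are the following:
\begin{itemize}
\item We give a short proof of the rate and of the matching lower bound, including the eigenvalue count. Apart from the principal orbit theorem, no result we import involves a group action.
\item The proof also yields the exact leading constant of the risk and the exact range of smoothness in which the rate holds uniformly.
\end{itemize}

\section{Related Work}

The closest work is \cite{TJ}, which extends results of Bietti, Venturi and Bruna \cite{BVB} for finite groups on spheres. The leading term of the invariant eigenvalue count is due to Br\"uning and Heintze \cite{BH} and Donnelly \cite{Don}. Lin, Mendes and Radeschi \cite{LMR} extend it to foliations, following the framework of \cite{BH}. Their key step is a uniform bound on Gaussian integrals over leaves, proved by induction on the dimension with the slice theorem. Ramacher \cite{Ram} obtains a remainder estimate by resolution of singularities. We reprove the leading term and use none of these results.

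Our geometric argument combines known ideas. Bounding a heat kernel by the inverse volume of a ball goes back to Li and Yau \cite{LY}. Ambrosio, Honda and Tewodrose \cite{AHT} reduce Weyl's law on metric measure spaces to the convergence of integrals of such inverse volumes. Covering a space through its exponential map is standard in comparison geometry \cite{BGP}. We also use Kleiner's lemma on isotropy along shortest geodesics (see \cite{AB}), and recall its proof.

The analysis of KRR through the whitened empirical covariance is standard \cite{CDV,Bach}, as is truncation for lower bounds on covariance matrices (see, e.g., \cite{Oli}). Mourtada and Rosasco \cite{MR} give a very short leave-one-out analysis for well-specified targets and bounded kernels, which is effective when the regularization is at least of order $1/n$. Rougher targets are treated under $L^\infty$ embedding assumptions in \cite{FS,ZLLL}. These works assume a bounded kernel, which we cannot do. The loss of rate near small orbits resembles regression with a vanishing design density \cite{Gai,APS}. Our lower bounds use Assouad's method and the two-point method \cite{Tsy}.

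\section{Preliminaries and Problem Statement}

Let $\M$ be a compact connected Riemannian manifold of dimension $m$ without boundary. Let a compact Lie group $G$ act on it smoothly and isometrically; as in \cite{TJ}, any smooth action becomes isometric after averaging the metric. Write $\M_0$ for the union of the principal orbits, $d\ge1$ for their codimension, and $\vol(\M/G):=\vol(\M_0/G)$. Set
\[
A:=\frac{\omega_d}{(2\pi)^d}\vol(\M/G),\qquad q:=\max_{x\in\M}\,\big(m-\dim Gx\big),
\]
where $\omega_d$ is the volume of the unit ball of $\R^d$. Thus $d\le q\le m$.

Let $\mu$ be the normalized volume and $\|\cdot\|$ the norm of $L^2(\mu)$. The invariant functions in $L^2(\mu)$ have an orthonormal basis $\phi_0,\phi_1,\dots$ with $-\Delta\phi_j=\lambda_j\phi_j$ and $0=\lambda_0\le\lambda_1\le\cdots$. Put $\bar\lambda_j=\max(1,\lambda_j)$. The space $\HH^s_{\rm inv}$ consists of the functions $f=\sum_j a_j\phi_j$ with $\|f\|_s^2:=\sum_j\bar\lambda_j^sa_j^2<\infty$.

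We observe $n$ i.i.d.\ pairs with $x_i\sim\mu$ and $y_i=f^\star(x_i)+\epsilon_i$, where $\E[\epsilon_i|x_i]=0$, $\E[\epsilon_i^2|x_i]\le\sigma^2$ and $\sigma>0$. For $s>d/2$ and $\eta>0$, the KRR estimator is
\[
\hat f:=\argmin_{f\in\HH^s_{\rm inv}}\Big\{\frac1n\sum_{i=1}^n(y_i-f(x_i))^2+\eta\|f\|_s^2\Big\}.
\]
Point values are given by the eigenfunction series. By Theorem~\ref{thm:dim} below, $\sum_j\bar\lambda_j^{-s}\phi_j(x)^2$ is integrable, so $\hat f$ is almost surely well defined even when the kernel is unbounded. Its excess population risk is $\|\hat f-f^\star\|^2$.

\section{Main Results}

Fix $s=\frac d2(\kappa+1)$ with $\kappa>0$, and fix $\theta\in(0,1]$. Write
\[
\alpha:=\frac{\theta s}{\theta s+d/2},\qquad \beta:=\frac d{2s},\qquad \gamma:=\Gamma(1+\beta)\Gamma(2-\beta)=\frac{(1-\beta)\pi\beta}{\sin\pi\beta}\in[1-\beta,1].
\]

\begin{theorem}[Convergence rate]\label{thm:main}
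Assume that
\begin{equation}\label{eq:cond}
2\theta s+d>q,
\end{equation}
and let $\eta$ be a fixed positive multiple of $n^{-s/(\theta s+d/2)}$. For all $f^\star\in\HH^{\theta s}_{\rm inv}$, as $n\to\infty$,
\[
\E\|\hat f-f^\star\|^2\le(1+o(1))\Big(\gamma\,\frac{A\sigma^2}{n}\,\eta^{-\beta}+9\,\eta^\theta\|f^\star\|_{\theta s}^2\Big),
\]
where $o(1)$ is independent of $f^\star$ and of the noise. If $o(1)$ is allowed to depend on $f^\star$, the second term can be dropped. The resulting bound is an asymptotic equality when $\E[\epsilon_i^2|x_i]=\sigma^2$.
\end{theorem}

The regularization chosen in \cite{TJ} gives their theorem in its original form.

\begin{corollary}\label{cor:main}
Assume \eqref{eq:cond}. Let $F:=\|f^\star\|_{\theta s}\in(0,\infty)$ and $\eta=\big(A\sigma^2/(2\kappa\theta F^2n)\big)^{s/(\theta s+d/2)}$. For all large $n$,
\begin{equation}\label{eq:TJ}
\E\|\hat f-f^\star\|^2\le C_\star\Big(\frac1{\kappa\theta}\frac{\omega_d}{(2\pi)^d}\frac{\sigma^2\vol(\M/G)}n\Big)^{\theta s/(\theta s+d/2)}F^{d/(\theta s+d/2)}
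\end{equation}
with $C_\star=\kappa\theta+1$. With $C_\star=2\kappa\theta+9$, the threshold on $n$ depends on $f^\star$ only through $F$. If $\E[\epsilon_i^2|x_i]=\sigma^2$, then \eqref{eq:TJ} with $C_\star=\kappa\theta-1$ fails for all large $n$.
\end{corollary}

\begin{theorem}[Minimax optimality]\label{thm:lower}
Let $F>0$, and let $\mathfrak R_n$ be the infimum over all estimators of $\sup_{\|f^\star\|_{\theta s}=F}\E\|\hat f-f^\star\|^2$.
\begin{enumerate}
\item[(a)] For $\mathcal N(0,\sigma^2)$ noise and all large $n$, we have $\mathfrak R_n\ge\frac18(A\sigma^2/n)^\alpha F^{2(1-\alpha)}$.
\item[(b)] For any fixed noise law, including zero noise, $\mathfrak R_n\ge cF^2n^{-2\theta s/q}$ for $n\ge n_0$. Here $c>0$ and $n_0$ depend only on $\M$, $G$ and $\theta s$.
\end{enumerate}
\end{theorem}

Taking $\eta=(A\sigma^2/(F^2n))^{s/(\theta s+d/2)}$ in Theorem~\ref{thm:main} gives $(10+o(1))(A\sigma^2/n)^\alpha F^{2(1-\alpha)}$. Under \eqref{eq:cond}, the minimax risk is therefore determined up to absolute constants.

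\begin{remark}[Corrections to the printed statement]\label{rem:printed}
Theorem 4.1 of \cite{TJ} asserts \eqref{eq:TJ} with $C_\star=32$, with no restriction on $n$ and without \eqref{eq:cond}.

\emph{Sample size.} The proof in \cite{TJ} discards lower-order terms, so it concerns large $n$. This is unavoidable: fix $n\ge n_0$, let $\sigma\to0$, and compare with Theorem~\ref{thm:lower}(b).

\emph{Constant.} By Corollary~\ref{cor:main}, the value $32$ is valid for $\kappa\theta\le31$ and invalid for $\kappa\theta\ge33$. The exact asymptotic constant is $2^{1-\alpha}\gamma\kappa\theta$.

\emph{Regularization.} The exponent of $\eta$ in their statement has an extra factor $\theta$. We use the exponent derived in their appendix.

\emph{Smoothness.} If $2\theta s+d<q$, Theorem~\ref{thm:lower}(b) rules out the uniform rate $n^{-\alpha}$ for every estimator. KRR then fails even at a single target. Indeed, for noiseless data the maps $f^\star\mapsto(n^\alpha\E\|\hat f-f^\star\|^2)^{1/2}$ are continuous seminorms, and the uniform boundedness principle applies. If $2\theta s+d=q$, part (b) contradicts any uniform version of \eqref{eq:TJ} once $\sigma$ is small. We make no claim about individual targets in this borderline case.

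The argument of \cite{TJ} needs a bounded kernel and $\eta\gtrsim(\log n)/n$. The first requirement forces $q\le2s$, by the bound \eqref{eq:bump} below with $s$ in place of $\theta s$. The second forces $2s<2\theta s+d$. Together they imply \eqref{eq:cond}.
\end{remark}

\subsection{Proof Idea and Dimension Counting Bounds}

Define the tubes and the diagonal of the invariant heat kernel by
\[
T(x,r):=\{y:\dist(y,Gx)<r\},\qquad k_t(x):=\sum_je^{-t\lambda_j}\phi_j(x)^2.
\]
The function $k_t$ can be very large near small orbits. Its integrals over tubes, however, behave as they would in $\R^d$.

\begin{lemma}[Local trace bound]\label{lem:trace}
There is a constant $C=C(\M,G)$ such that, for all $x\in\M$ and $0<r\le\min(R,1)$,
\[
\int_{T(x,R)}k_{r^2}\,d\mu\le C(R/r)^d.
\]
\end{lemma}

The nonprincipal orbits are covered by tubes whose radii have $\sum_iR_i^d$ as small as we like. By the lemma they do not affect the leading term of the heat trace, and the count follows.

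\begin{theorem}[Dimension counting]\label{thm:dim}
We have $0<A<\infty$, and $N(\lambda;G):=\#\{j:\lambda_j\le\lambda\}\sim A\lambda^{d/2}$ as $\lambda\to\infty$.
\end{theorem}

The count in \cite{TJ} also asserts a remainder $O(\lambda^{(d-1)/2})$. The risk bounds do not need it, and we do not prove it.

For Theorem~\ref{thm:main}, the lemma shows that points of very large leverage carry little of the mass of any function that is smooth at the bandwidth of the estimator. We can then ignore these points when bounding the empirical covariance from below. The rest is linear algebra.

\textbf{Comparison to prior work.} Let $SO(2)$ rotate $\mathbb S^2$, so that $d=1$ and $q=2$. On invariant functions, $\Delta=\partial_r^2+\cot r\,\partial_r$. This is not the Laplacian of the quotient interval, although the proof in \cite{TJ} identifies the two. At a pole, $\sum_{\lambda_j\le\lambda}\phi_j^2$ grows like $\lambda$ rather than $\lambda^{1/2}$, so the uniform local Weyl law used there fails as well. Lemma~\ref{lem:trace} replaces that pointwise bound by an integrated one. It also replaces the induction over slices needed in the approach of \cite{BH,LMR}.

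\section{Examples and Applications}

\subsection{Finite Groups and Free Actions}
If all orbits have the same dimension, then $q=d$ and \eqref{eq:cond} holds for all $s>d/2$ and $\theta\in(0,1]$. This covers permutations, cyclic shifts, sign flips, and changes of basis on Stiefel manifolds. For a finite group acting faithfully, $\vol(\M/G)=\vol(\M)/|G|$, so invariance replaces $n$ by $n|G|$.

\subsection{Rotations About an Axis}
For $SO(m)$ acting on $\mathbb S^m$ with $m\ge2$, we have $d=1$ and $q=m$. Condition \eqref{eq:cond} reads $\theta s>(m-1)/2$. For $m=4$ and $s=\theta=1$, the rate printed in \cite{TJ} is $n^{-2/3}$, whereas no estimator beats $n^{-1/2}$.

\section{Conclusion}

The gain from invariances follows from Harnack's inequality and a covering of the quotient by the exponential map. The principal orbits determine the rate and its constant. The smallest orbits determine only how smooth the target must be for that rate to hold.

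\begin{thebibliography}{99}\small
\bibitem{AB} M. Alexandrino and R. Bettiol. \emph{Lie Groups and Geometric Aspects of Isometric Actions}. Springer, 2015.
\bibitem{AHT} L. Ambrosio, S. Honda and D. Tewodrose. Short-time behavior of the heat kernel and Weyl's law on $RCD^*(K,N)$ spaces. arXiv:1701.03906.
\bibitem{APS} A. Antoniadis, M. Pensky and T. Sapatinas. Nonparametric regression estimation based on spatially inhomogeneous data: minimax global convergence rates and adaptivity. arXiv:1106.4461.
\bibitem{Bach} F. Bach. \emph{Learning Theory from First Principles}. MIT Press, 2024.
\bibitem{BVB} A. Bietti, L. Venturi and J. Bruna. On the sample complexity of learning under geometric stability. NeurIPS, 2021.
\bibitem{BH} J. Br\"uning and E. Heintze. Representations of compact Lie groups and elliptic operators. \emph{Invent. Math.} 50, 1979.
\bibitem{BGP} Yu. Burago, M. Gromov and G. Perelman. A. D. Alexandrov spaces with curvature bounded below. \emph{Russian Math. Surveys} 47, 1992.
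\bibitem{CDV} A. Caponnetto and E. De Vito. Optimal rates for the regularized least-squares algorithm. \emph{Found. Comput. Math.} 7, 2007.
\bibitem{Cha} I. Chavel. \emph{Eigenvalues in Riemannian Geometry}. Academic Press, 1984.
\bibitem{Don} H. Donnelly. $G$-spaces, the asymptotic splitting of $L^2(M)$ into irreducibles. \emph{Math. Ann.} 237, 1978.
\bibitem{Fel} W. Feller. \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II. Wiley, 1971.
\bibitem{FS} S. Fischer and I. Steinwart. Sobolev norm learning rates for regularized least-squares algorithms. \emph{JMLR} 21, 2020.
\bibitem{Gai} S. Ga\"iffas. Convergence rates for pointwise curve estimation with a degenerate design. arXiv:math/0410354.
\bibitem{LY} P. Li and S.-T. Yau. On the parabolic kernel of the Schr\"odinger operator. \emph{Acta Math.} 156, 1986.
\bibitem{LMR} S. Lin, R. Mendes and M. Radeschi. A Weyl's law for singular Riemannian foliations with applications to invariant theory. arXiv:2312.06533.
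\bibitem{Min} S. Minsker. On some extensions of Bernstein's inequality for self-adjoint operators. arXiv:1112.5448.
\bibitem{MR} J. Mourtada and L. Rosasco. An elementary analysis of ridge regression with random design. arXiv:2203.08564.
\bibitem{Oli} R. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. \emph{Probab. Theory Related Fields} 166, 2016.
\bibitem{Ram} P. Ramacher. Singular equivariant asymptotics and Weyl's law. arXiv:1001.1515.
\bibitem{TJ} B. Tahmasebi and S. Jegelka. The exact sample complexity gain from invariances for kernel regression. NeurIPS, 2023. arXiv:2303.14269.
\bibitem{Tro} J. Tropp. An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.} 8, 2015.
\bibitem{Tsy} A. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{ZLLL} H. Zhang, Y. Li, W. Lu and Q. Lin. On the optimality of misspecified kernel ridge regression. arXiv:2305.07241.
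\end{thebibliography}

\appendix

\section{Preliminaries}

Constants $c,C>0$ depend only on $\M,G,s,\theta$ and may change from line to line. We use the following standard results.

\textbf{Principal orbits} \cite{AB}. The set $\M_0$ is open, dense and invariant. If $p\in\M_0$, then $G_p$ is conjugate to a subgroup of every isotropy group, and $x\in\M_0$ exactly when $G_x$ is conjugate to $G_p$. In particular, $G_x\subseteq G_p$ implies $x\in\M_0$. The map $\M_0\to\M_0/G$ is a smooth fibre bundle and a Riemannian submersion. Hence $\int_K\vol(Gx)^{-1}\,d\vol(x)=\vol(K/G)$ for compact invariant $K\subseteq\M_0$, where finite orbits carry counting measure.

\textbf{Heat kernel} \cite[Ch.~VI]{Cha}. Let $p_t$ be the kernel of $P_t=e^{t\Delta}$ with respect to $\mu$. It is positive and symmetric, and $\int p_t(x,\cdot)\,d\mu=1$. Uniformly for $x,y\in\M$ and $0<t\le1$,
\begin{equation}\label{eq:heat}
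p_t(x,y)=\frac{\vol(\M)}{(4\pi t)^{m/2}}\,e^{-\dist(x,y)^2/4t}\big(1+O(t+\dist(x,y)^2)\big)+O(1).
\end{equation}

\textbf{Harnack's inequality} \cite{LY}. Every nonnegative solution of $\partial_tu=\Delta u$ on $(0,\infty)\times\M$ satisfies $u(r^2,x)\le Cu(2r^2,y)$ whenever $\dist(x,y)\le r\le1$.

\textbf{Karamata's theorem} \cite[XIII.5]{Fel}. If $\sum_je^{-t\lambda_j}\sim bt^{-d/2}$ as $t\to0$, with $0<b<\infty$, then $\#\{j:\lambda_j\le\lambda\}\sim b\lambda^{d/2}/\Gamma(1+d/2)$.

\textbf{Matrix Bernstein inequality} (\cite[Theorem 7.7.1]{Tro}, after \cite{Min}). Let $X_i$ be finitely many independent centered symmetric matrices with $X_i\preceq bI$ and $\sum_i\E X_i^2\preceq V$. For $\delta\ge\|V\|^{1/2}+b/3$,
\[
\mathbb P\Big(\lambda_{\max}\Big(\sum_iX_i\Big)\ge\delta\Big)\le\frac{4\tr V}{\|V\|}\exp\Big(\frac{-\delta^2/2}{\|V\|+b\delta/3}\Big).
\]

\section{Proof of Theorem \ref{thm:dim}}

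Let $\nu_p$ be the normal space of $Gp$ at $p$. A shortest geodesic from $p$ to another orbit realizes the distance between the two orbits, so it is normal to $Gp$. Thus
\begin{equation}\label{eq:exp}
\text{every orbit $Gy$ contains $\exp_pv$ for some $v\in\nu_p$ with }|v|=\dist(Gp,Gy).
\end{equation}
By compactness, $\exp_p$ is $\Lambda$-Lipschitz on $\{|v|\le\diam\M\}$, with $\Lambda\ge1$ independent of $p$.

If a nonnegative solution $u$ of the heat equation is invariant, then Harnack's inequality holds for all $y\in T(x,r)$. Averaging over $y$ gives
\begin{equation}\label{eq:mean}
u(r^2,x)\le\frac{C}{\mu(T(x,r))}\int_{T(x,r)}u(2r^2,\cdot)\,d\mu,\qquad 0<r\le1.
\end{equation}
Averaging over $G$ with Haar probability measure is the orthogonal projection onto the invariant functions, and it commutes with $\Delta$. Therefore
\begin{equation}\label{eq:avg}
\sum_je^{-t\lambda_j}\phi_j(x)\phi_j(y)=\int_Gp_t(gx,y)\,dg.
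\end{equation}
As a function of $(t,y)$, this is a positive invariant solution of mass one. So \eqref{eq:mean} gives $k_{r^2}(x)\le C/\mu(T(x,r))$.

\begin{proof}[Proof of Lemma \ref{lem:trace}]
Pick $p\in\M_0$ with $\dist(p,x)<R$. Then $T(x,R)\subseteq T(p,2R)$ and $\nu_p\cong\R^d$. The ball $\{|v|\le\min(2R,\diam\M)\}$ in $\nu_p$ is covered by at most $C(R/r)^d$ open balls of radius $r/2\Lambda$ with centers $v_i$ in it. By \eqref{eq:exp}, the tubes $T_i=T(\exp_pv_i,r/2)$ cover $T(p,2R)$. For $y\in T_i$ we have $T_i\subseteq T(y,r)$, and so $k_{r^2}(y)\le C/\mu(T_i)$. Each $T_i$ therefore contributes at most $C$ to the integral.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dim}]
\emph{Principal orbits.} Let $K\subseteq\M_0$ be compact and invariant. By \eqref{eq:avg}, $k_t(x)=\vol(Gx)^{-1}\int_{Gx}p_t(y,x)\,dy$. The orbits in $K$ form a compact smooth family of closed submanifolds of dimension $m-d$. Insert \eqref{eq:heat} and rescale normal coordinates of $Gx$ at $x$ by $\sqrt t$. The resulting Gaussian integral gives $(4\pi t)^{d/2}k_t(x)\to\vol(\M)/\vol(Gx)$ as $t\to0$, uniformly on $K$. Hence
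\begin{equation}\label{eq:K}
(4\pi t)^{d/2}\int_Kk_t\,d\mu\longrightarrow\vol(K/G).
\end{equation}

\emph{The other orbits.} Fix $p\in\M_0$ and consider the compact set
\[
Z:=\{v\in\nu_p:\ \dist(\exp_pv,Gp)=|v|,\ \exp_pv\notin\M_0\}.
\]
We claim that each ray from the origin meets $Z$ at most once; this is Kleiner's lemma. Let $v\in Z$, let $c(\tau)=\exp_p(\tau v)$, and suppose $g$ fixes $c(\tau_0)$ for some $0<\tau_0<1$. Following $gc$ up to time $\tau_0$ and $c$ afterwards gives a shortest path from $Gp$ to $c(1)$. Such a path has no corner, so $gc=c$ and $gp=p$. Thus $G_{c(\tau_0)}\subseteq G_p$ and $c(\tau_0)\in\M_0$, which proves the claim.

It follows that $Z$ is a compact null set in $\R^d$. Given $\varepsilon>0$, cover it by finitely many open balls with centers $v_i\in Z$ and radii $R_i$ satisfying $\sum_iR_i^d<\varepsilon$. By \eqref{eq:exp}, the open invariant set $U=\bigcup_iT(\exp_pv_i,\Lambda R_i)$ contains $\M\setminus\M_0$. By Lemma~\ref{lem:trace}, $(4\pi t)^{d/2}\int_Uk_t\,d\mu\le C\varepsilon$ for all small $t$.

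\emph{Conclusion.} Put $\Theta(t)=(4\pi t)^{d/2}\sum_je^{-t\lambda_j}=(4\pi t)^{d/2}\int k_t\,d\mu$. Applying \eqref{eq:K} to $K=\M\setminus U$ shows that $\limsup\Theta$ is finite and at most $\vol(\M/G)+C\varepsilon$. Letting $K$ exhaust $\M_0$ gives $\liminf\Theta\ge\vol(\M/G)>0$. So $\Theta(t)\to\vol(\M/G)<\infty$. Karamata's theorem finishes the proof, since $\omega_d=\pi^{d/2}/\Gamma(1+d/2)$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}

Take $n$ large enough that $\eta\le1$, and put $h=\eta^{1/2s}\asymp n^{-1/(2\theta s+d)}$. Define
\[
w_j=\frac1{1+\eta\bar\lambda_j^s},\qquad W=\operatorname{diag}(w_j),\qquad z(x)=\big(\sqrt{w_j}\,\phi_j(x)\big)_{j\ge0}.
\]
The map $u\mapsto f_u:=\langle u,z(\cdot)\rangle$ is a bijection from $\ell^2$ onto $\HH^s_{\rm inv}$. It satisfies $\|f_u\|^2=\langle u,Wu\rangle\le|u|^2$ and $\eta\|f_u\|_s^2=\langle u,(I-W)u\rangle$. Writing $z_i=z(x_i)$, we get $\hat f=f_{\hat u}$ with
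\[
\hat u=S^{-1}\frac1n\sum_iy_iz_i,\qquad S:=I-W+\widehat W,\qquad\widehat W:=\frac1n\sum_iz_iz_i^\top.
\]
Note that $\E\widehat W=W$ and $\E S=I$.

By Theorem~\ref{thm:dim}, the count $\#\{j:\eta\bar\lambda_j^s\le\tau\}$ is at most $C(\tau/\eta)^\beta$, and is asymptotic to $A(\tau/\eta)^\beta$ for each fixed $\tau>0$. Dominated convergence gives, for $l=1,2$,
\begin{equation}\label{eq:tr}
\tr W^l=\int_0^\infty\frac{l\,\#\{j:\eta\bar\lambda_j^s\le\tau\}}{(1+\tau)^{l+1}}\,d\tau\sim A\eta^{-\beta}\,\Gamma(1+\beta)\Gamma(l-\beta).
\end{equation}

\subsection{Bounding the Empirical Covariance}

Let $S':=S-z_nz_n^\top/n$. This operator is independent of $x_n$, and $\|S^{-1}\|\le\|S'^{-1}\|$.

\begin{lemma}\label{lem:cov}
Under \eqref{eq:cond}, $\E\|S'^{-1}\|^2\le1+o(1)$.
\end{lemma}

\begin{proof}
\emph{Step 1: two bounds on tubes.} Let $L(x)=|z(x)|^2$ be the leverage. For all $x\in\M$ and $0<r\le1$, we claim that
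\begin{equation}\label{eq:tubes}
\mu(T(x,r))\ge cr^q,\qquad\int_{T(x,h)}L\,d\mu\le C.
\end{equation}
At any $x_0$, some $m-q$ elements $E_i$ of the Lie algebra of $G$ induce independent tangent vectors. The maps $\tau\mapsto\exp(\sum_i\tau_iE_i)x$ are then bi-Lipschitz on a small ball of $\R^{m-q}$, uniformly for $x$ near $x_0$. By compactness, every orbit contains at least $cr^{q-m}$ points at mutual distance at least $2r$. The $r$-balls around these points are disjoint and have measure at least $cr^m$. This gives the first bound.

For the second, note that $w_j\le C\sum_{l\ge0}4^{-ls}e^{-4^{-l}h^2\lambda_j}$, as the first term with $4^l\ge h^2\lambda_j$ already shows. Hence $L\le C\sum_l4^{-ls}k_{4^{-l}h^2}$. By Lemma~\ref{lem:trace}, the integral is at most $C\sum_l2^{l(d-2s)}$, which is finite because $2s>d$.

\emph{Step 2: points of large leverage carry little mass.} Fix $\delta\in(0,1/5)$, and set $\rho=\delta h$, $b=(\log n)^{-2}$ and $B=\{L>bn\}$. Let $f=f_u$. Since $s>1/2$, we have
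\[
(1-e^{-\rho^2\lambda_j})^2\le\delta(h^2\lambda_j)^{1/2}\le\delta/w_j,
\]
and so $\|f-P_{\rho^2}f\|^2\le\delta|u|^2$. Jensen's inequality gives $(P_{\rho^2}f)^2\le P_{\rho^2}(f^2)$. Apply \eqref{eq:mean} to $P_t(f^2)$, and use \eqref{eq:tubes} and the symmetry of the relation $y\in T(x,\rho)$:
\[
\int L\,(P_{\rho^2}f)^2\,d\mu\le C\rho^{-q}\int P_{2\rho^2}(f^2)(y)\Big(\int_{T(y,\rho)}L\,d\mu\Big)d\mu(y)\le C\rho^{-q}|u|^2.
\]
Condition \eqref{eq:cond} gives $\rho^{-q}/(bn)\to0$. Therefore, for large $n$ and all $u$,
\[
\int_Bf_u^2\,d\mu\le\Big(2\delta+\frac{C\rho^{-q}}{bn}\Big)|u|^2\le3\delta|u|^2.
\]
In other words, the truncated features $\tilde z=z\mathbf 1_{B^c}$ have second moment $\widetilde W=\E\tilde z\tilde z^\top\succeq W-3\delta I$.

\emph{Step 3: concentration.} For $i<n$, let $X_i=(\widetilde W-\tilde z_i\tilde z_i^\top)/n$. These are centered, $X_i\preceq I/n\preceq bI$, and $\sum_i\E X_i^2\preceq bW$ because $|\tilde z|^2\le bn$. Also $\|W\|=w_0\in[1/2,1]$. Apply Bernstein's inequality to the leading $N\times N$ blocks, which satisfy the same bounds, and let $N\to\infty$. For large $n$, we obtain $\sum_iX_i\preceq\delta I$ outside an event of probability at most $8(\tr W)e^{-\delta^2(\log n)^2/3}$. By \eqref{eq:tr}, this probability decays faster than any power of $n$. Outside that event,
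\[
S'\succeq I-W+(1-1/n)\widetilde W-\delta I\succeq(1-5\delta)I.
\]
On the event itself, we still have $\|S'^{-1}\|\le\|(I-W)^{-1}\|=1+1/\eta$, which grows polynomially in $n$. Thus $\E\|S'^{-1}\|^2\le(1-5\delta)^{-2}+o(1)$, and $\delta$ was arbitrary.
\end{proof}

\subsection{Bounding the Bias Term}

Write $f^\star=\sum_ja_j\phi_j$, and set $v=(\sqrt{w_j}\,a_j)_j$ and $\xi=f^\star-f_v=\sum_j(1-w_j)a_j\phi_j$. The conditional mean $\bar u=\E[\hat u\,|\,x_1,\dots,x_n]$ satisfies
\[
\bar u-v=S^{-1}e-S^{-1}(I-W)v,\qquad e:=\frac1n\sum_i\xi(x_i)z_i.
\]
By Cauchy--Schwarz and $\widehat W\preceq S$, we have $\langle u,e\rangle^2\le\langle u,Su\rangle\,\frac1n\sum_i\xi(x_i)^2$ for every $u$. Taking $u=S^{-1}e$ gives $\langle e,S^{-1}e\rangle\le\frac1n\sum_i\xi(x_i)^2$. By symmetry among the samples and independence of $S'$ and $x_n$,
\[
\E|S^{-1}e|^2\le\E\big[\|S^{-1}\|\,\xi(x_n)^2\big]\le\E\|S'^{-1}\|\cdot\|\xi\|^2.
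\]
Also $|(I-W)v|\le\|\xi\|$ and $\|f_{\bar u}-f^\star\|\le|\bar u-v|+\|\xi\|$. Lemma~\ref{lem:cov} and Minkowski's inequality now yield
\begin{equation}\label{eq:bias}
\E\|f_{\bar u}-f^\star\|^2\le(9+o(1))\|\xi\|^2.
\end{equation}
Since $1-w_j\le\min(1,\eta\bar\lambda_j^s)$,
\begin{equation}\label{eq:xi}
\|\xi\|^2\le\eta^\theta\sum_j\bar\lambda_j^{\theta s}a_j^2\min(1,\eta\bar\lambda_j^s)^{2-\theta}\le\eta^\theta\|f^\star\|_{\theta s}^2.
\end{equation}
For fixed $f^\star$, dominated convergence in the middle sum gives $\|\xi\|^2=o(\eta^\theta)$.

\subsection{Bounding the Variance Term}

We have $\hat u-\bar u=S^{-1}\zeta$ with $\zeta=\frac1n\sum_i\epsilon_iz_i$. Given the design, $\zeta$ is centered with covariance at most $\frac{\sigma^2}n\widehat W\preceq\frac{\sigma^2}nS$. Hence $\E|W^{1/2}\zeta|^2\le\frac{\sigma^2}n\tr W^2$, with equality if $\E[\epsilon_i^2|x_i]=\sigma^2$. Using $\E S=I$, we also get
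\[
\E|W^{1/2}(S^{-1}-I)\zeta|^2\le\frac{\sigma^2}n\,\E\tr\big[W(S^{-1}-2I+S)\big]\le\frac{\sigma^2}n\big(\E\|S^{-1}\|-1\big)\tr W.
\]
By Lemma~\ref{lem:cov} and \eqref{eq:tr}, the right side is $o(1)\,\sigma^2\eta^{-\beta}/n$. The triangle inequality and \eqref{eq:tr} then give
\begin{equation}\label{eq:var}
\E\|\hat f-f_{\bar u}\|^2=\E|W^{1/2}S^{-1}\zeta|^2\le(1+o(1))\,\gamma\,\frac{A\sigma^2}n\,\eta^{-\beta},
\end{equation}
with asymptotic equality if $\E[\epsilon_i^2|x_i]=\sigma^2$.

\subsection{Bounding the Population Risk}

The expected excess risk is the sum of the left sides of \eqref{eq:bias} and \eqref{eq:var}, because $\zeta$ is conditionally centered. Theorem~\ref{thm:main} follows from \eqref{eq:bias}--\eqref{eq:var} and $\eta^\theta\asymp\eta^{-\beta}/n$. \qed

\begin{proof}[Proof of Corollary \ref{cor:main}]
Let $Q$ be the right side of \eqref{eq:TJ} without the factor $C_\star$. For the given $\eta$,
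\[
\eta^\theta F^2=2^{-\alpha}Q,\qquad A\sigma^2\eta^{-\beta}/n=2^{1-\alpha}\kappa\theta\,Q.
\]
Theorem~\ref{thm:main} thus gives the constant $2^{-\alpha}(2\gamma\kappa\theta+9)+o(1)$ uniformly, and this is eventually below $2\kappa\theta+9$. For fixed $f^\star$ it gives $2^{1-\alpha}\gamma\kappa\theta+o(1)$, with equality when the noise variance is exactly $\sigma^2$. Finally, $\frac{\kappa\theta}{1+\kappa\theta}\le1-\beta\le\gamma\le1$ and $1\le2^{1-\alpha}\le2-\alpha\le1+\frac1{1+\kappa\theta}$. Hence $\kappa\theta-1<2^{1-\alpha}\gamma\kappa\theta<\kappa\theta+1$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}

\begin{proof}[Proof of (a)]
Let $\tau=\sigma/(2\sqrt n)$, and let $N$ be the largest integer with $\tau^2\sum_{j<N}\bar\lambda_j^{\theta s}\le F^2$. For $\omega\in\{\pm1\}^N$, put $f_\omega=\tau\sum_{j<N}\omega_j\phi_j+\tau'\phi_N$. Choose $\tau'$, independently of $\omega$, so that $\|f_\omega\|_{\theta s}=F$.

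Flipping one sign changes the law of the data by Kullback--Leibler divergence $n(2\tau)^2/2\sigma^2=1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. Since $(a-\tau)^2+(a+\tau)^2\ge2\tau^2$ for all real $a$, the two mean squared errors in that coefficient add up to at least $\tau^2$. Averaging over $\omega$ and summing over $j<N$ gives $\mathfrak R_n\ge N\tau^2/2$.

By maximality of $N$ and Theorem~\ref{thm:dim},
\[
F^2<\tau^2(N+1)\bar\lambda_N^{\theta s}=(1+o(1))\,\tau^2N(N/A)^{2\theta s/d}.
\]
Thus $N\tau^2\ge(1-o(1))(A\tau^2)^\alpha F^{2(1-\alpha)}$. The claim follows because $4^{-\alpha}/2>1/8$.
\end{proof}

\begin{proof}[Proof of (b)]
Take an orbit $O$ of codimension $q$, and a smooth function $\psi$ on $[0,\infty)$ that equals $1$ near $0$ and vanishes on $[1,\infty)$. For small $\rho$, the function $\psi_\rho=\psi(\dist(\cdot,O)/\rho)$ is smooth and invariant. In tubular coordinates, its support has measure at most $C\rho^q$, we have $\|\psi_\rho\|^2\asymp\rho^q$, and $|\Delta^l\psi_\rho|\le C_l\rho^{-2l}$ for each integer $l$. Choosing $2l\ge\theta s$ and applying H\"older's inequality to the eigenfunction expansion gives
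\begin{equation}\label{eq:bump}
\|\psi_\rho\|_{\theta s}^2\le C\rho^{q-2\theta s}.
\end{equation}
Set $\rho=n^{-1/q}$ and $f=F\psi_\rho/\|\psi_\rho\|_{\theta s}$, so that $\|f\|^2\ge cF^2\rho^{2\theta s}$. With probability at least $(1-C/n)^n\ge c$, no sample lies in the support of $f$. On that event the targets $f$ and $-f$ produce the same data. Since $\|\hat f-f\|^2+\|\hat f+f\|^2\ge2\|f\|^2$, we conclude that $\mathfrak R_n\ge cF^2n^{-2\theta s/q}$.
\end{proof}

\end{document}
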